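# A Classification of Simulation-Based Iterative Methods for Singular Linear Systems, with Exact Rates of Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the constant-stepsize iteration $x_{k+1}=x_k-\gamma G_k(A_kx_k-b_k)$ for a consistent singular system $Ax=b$, assuming that it converges with exact data. Here $A_k,b_k$ are averages of i.i.d. samples with a finite moment of order above two, and $G_k$ is a smooth function of the averages. We classify these iterations by the order of vanishing of one singular value.

When the samples have nonsingular covariance and $G_k$ depends only on $A_k$, the iterates converge almost surely if the order is at least three, and diverge almost surely otherwise. In that setting every method with invertible limiting scaling matrix has order one, and its iterates and residuals are almost surely unbounded from every starting point. For these methods, $k^{-1/2}\log(1+\|x_k\|)$ converges in distribution to a reflected integral of the spectral abscissa of a matrix Brownian motion.

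For arbitrary covariance we prove a law of the iterated logarithm with an explicit constant, for almost every starting point and all but countably many stepsizes. We also reduce order two to a random differential equation, and give an extrapolated proximal method that always has order at least three.

## 1. Introduction

Let $Ax=b$ be a consistent $n\times n$ system with $A$ singular. A stationary method for this system is an iteration

$$x_{k+1}=x_k-\gamma G(Ax_k-b), \tag{1}$$

with stepsize $\gamma>0$ and scaling matrix $G$. In large-scale least squares and approximate dynamic programming, $A$ and $b$ are expectations. One draws a new sample at each step, forms the averages $A_k,b_k$ of all samples so far, and runs

$$x_{k+1}=x_k-\gamma G_k(A_kx_k-b_k),\qquad k\ge1. \tag{2}$$

Wang and Bertsekas [WB13] showed that (2) can fail even though (1) converges. They proved convergence of the residuals $Ax_k-b$ for nullspace-consistent iterations and for a proximal iteration with quadratic regularization. They also gave sufficient conditions for convergence of the iterates in the first case, and triangular $2\times2$ examples of divergence. In [WB14] they restored convergence by a diminishing shift, which must be matched to the rate of the simulation error. These works leave open which methods converge, whether divergence is typical, how fast it is, and whether a diminishing parameter is needed.

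We address these questions for i.i.d. sampling, with $G_k$ a smooth function of the current averages (Assumptions 1 and 2). Let $r$ be the nullity of $A$. The $(n-r+1)$st largest singular value of $G_k[A_k\ \ b_k]$ is a function of the simulation error that vanishes at zero. We call its order of vanishing the *order* of the iteration. We call the noise *full* if the samples have nonsingular covariance and $G_k$ depends only on $A_k$. Our results are the following.

**(a) Convergence.** Order at least three implies almost sure convergence to a solution. At lower order, any limit lies in a fixed proper subset of the solution set. This subset is empty for full noise and for nullspace-consistent iterations, so there the condition is necessary and sufficient.

**(b) Order one.** For all but countably many $\gamma$ and almost every $x_1$,

$$\limsup_{k\to\infty}\frac{\log(1+\|x_k\|)}{\sqrt{k\log\log k}}=2\gamma\alpha^*\qquad w.p.1,$$

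where $\alpha^*$ is an explicit spectral constant. For full noise, $\alpha^*>0$ and the residuals obey the same law. This covers every method with invertible $G$, including the classical projection, extragradient, proximal point, and splitting methods. Under a further irreducibility condition we find the limit in distribution of the whole rescaled trajectory.

**(c) Order two.** The iterates follow a linear random differential equation in the time $\log k$. The residuals converge if its Lyapunov exponent is below $1/2$. For full noise this threshold is sharp.

**(d) A convergent method.** Two proximal steps followed by one extrapolation give order at least three for every system and sampling distribution. The method needs no diminishing parameter and no estimate of rank.

The closest precedents for (b) are the limit theorems for products of scalar sample means by Rempała and Wesołowski [RW02] and Zhang and Huang [ZH07], which underlie examples in [WB13]. Our factors do not commute. They are also strongly dependent, so the theory of independent matrix products (e.g., [GK22]) does not apply.

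For slowly varying cooperative systems, Perron–Frobenius theory identifies the growth rate with an average of the leading eigenvalue [Car22], [BLSS23]. We have no positivity, and our leading eigenvalues cross and collide. That noise can select the fastest growing mode is discussed in [KGS25]. We prove this effect for (2), without assuming that the samples have a density, by randomly interchanging neighboring samples. Results on stochastic approximation with diminishing gains or regularization, such as [CDMB17] and [KWD25], concern a different iteration.

Section 2 defines the order and reduces (2) to the nullspace of $A$. Section 3 proves (a) and (d). Sections 4 and 5 treat orders one and two.

We write $\mathbf N(\cdot)$ and $\mathbf R(\cdot)$ for nullspace and range, a prime for transposition, and $\|\cdot\|$ for Euclidean norms. The largest real part of an eigenvalue of $Q$ is denoted $\mu(Q)$, and $\epsilon_k=\sqrt{\log\log k/k}$. The letters $c,\delta$ denote positive constants and $K$ a finite, possibly random, constant; all may change from line to line. Integer parts are omitted in indices. "Almost every $x_1$" refers to Lebesgue measure.

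## 2. The order of a simulation-based iteration

### 2.1. Assumptions

The first assumption is the condition for (1) to converge to a solution from every initial iterate [WB13, Prop. 2].

**Assumption 1.** *The matrix $A\ne0$ is singular, $b\in\mathbf R(A)$, and $\mathbf N(GA)=\mathbf N(A)$. The eigenvalue $0$ of $GA$ is semisimple, and every other eigenvalue $\lambda$ satisfies $|1-\gamma\lambda|<1$.*

**Assumption 2.** *The vectors $\xi_1,\xi_2,\ldots\in\Re^d$ are i.i.d., with mean zero, identity covariance, and a finite moment of some order $p>2$. With $\theta_k=(\xi_1+\cdots+\xi_k)/k$, we have*

$$A_k=A(\theta_k),\qquad b_k=b(\theta_k),\qquad G_k=G(\theta_k).$$

*Here $A(\theta)=A+E(\theta)$ and $b(\theta)=b+e(\theta)$, with $E,e$ linear. The function $G(\cdot)$ is measurable, twice continuously differentiable near $0$, and $G(0)=G$.*

Averages of i.i.d. samples $(W_t,v_t)$ of $(A,b)$ with a finite $p$th moment take this form, with $d$ the rank of their covariance. Any further averages used to construct $G_k$ may be included in $\theta_k$. The noise is *full* if $(E,e)$ maps onto $\Re^{n\times n}\times\Re^n$ and $G(\theta)$ depends only on $A(\theta)$.

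We call $\gamma$ *regular* if all the matrices $I-\gamma G_kA_k$ are invertible with probability 1. Only countably many stepsizes are not regular, since for each $k$ the probabilities that $1/\gamma$ is an eigenvalue of $G_kA_k$ sum over $\gamma$ to at most $n$.

We use two classical facts. First [Ein87], on a suitable probability space there is a standard Brownian motion $B$ in $\Re^d$ such that

$$k\theta_k=B(k)+O(k^{1/2-\delta})\qquad w.p.1. \tag{3}$$

Second, by Strassen's theorem [Str64], the interpolated paths $t\mapsto Nt\,\theta_{Nt}/\sqrt{2N\log\log N}$ are almost surely relatively compact in the uniform norm on $[0,1]$. Their limit points are exactly the absolutely continuous $f$ with $f(0)=0$ and $\int_0^1\|\dot f\|^2\le1$.

Together with the moment condition and the Borel–Cantelli lemma, this gives

$$\|\theta_k\|=O(\epsilon_k),\qquad\|\theta_{k+1}-\theta_k\|=O(k^{1/p-1})\qquad w.p.1. \tag{4}$$

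### 2.2. Definition of the order

Let the columns of $U$ and $V$ be bases of $\mathbf N(A)$ and $\mathbf R(GA)$. Let $L$ consist of the first $r$ rows of $[U\ V]^{-1}$, and $J$ of the remaining rows. Then $LGA=0$. By Assumption 1 we may choose $V$ so that $H=I-\gamma JGAV$ satisfies $\|H\|<1$.

Fix a solution $x^*$ and write

$$x=x^*+Uy+Vz,\qquad\bar y=(y,1)\in\Re^{r+1}.$$

The residual is $AVz$, whose norm is comparable to $\|z\|$. Define

$$\begin{aligned}
D(\theta)&=\big[E(\theta)U\quad E(\theta)x^*-e(\theta)\big],&M(\theta)&=JG(\theta)A(\theta)V,\\
P(\theta)&=LG(\theta)A(\theta)V,&\Lambda(\theta)&=\big(L-P(\theta)M(\theta)^{-1}J\big)G(\theta),\\
R(\theta)&=-M(\theta)^{-1}JG(\theta)D(\theta),&F(\theta)&=\Lambda(\theta)D(\theta).
\end{aligned}$$

These are defined near $0$ because $M(0)$ is invertible, and $P,R,F$ vanish at $0$. Since $A(\theta)x-b(\theta)=D(\theta)\bar y+A(\theta)Vz$, one step of (2) reads

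$$y^+=y-\gamma F(\theta)\bar y-\gamma P(\theta)\big(z-R(\theta)\bar y\big),\qquad z^+=z-\gamma M(\theta)\big(z-R(\theta)\bar y\big). \tag{5}$$

Expand $F=F^{(1)}+F^{(2)}+O(\|\theta\|^3)$, where $F^{(1)}(\theta)=LGD(\theta)$ is linear and $F^{(2)}$ is quadratic. The iteration has

- *order one* if $F^{(1)}\not\equiv0$;
- *order two* if $F^{(1)}\equiv0$ and $F^{(2)}\not\equiv0$;
- *order at least three* otherwise.

Bounded row and column operations with bounded inverses transform $G(\theta)[A(\theta)\ \ b(\theta)]$ into $\mathrm{diag}(F(\theta),M(\theta))$. Its $(n-r+1)$st singular value is therefore comparable to $\|F(\theta)\|$, so this definition agrees with Section 1.

Let $S(\theta)$ and $S^{(m)}(\theta)$ be the first $r$ columns of $F(\theta)$ and $F^{(m)}(\theta)$. For an iteration of order $m\le2$, put

$$X_0=\{x^*+Uy\mid F^{(m)}(\theta)\bar y=0\text{ for all }\theta\}.$$

This is a proper, possibly empty, affine subset of the solution set.

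### 2.3. Reduction to the nullspace

The next lemma decouples $y_k$ from $z_k$ by a Riccati transformation, of the kind used for two-time-scale iterations in [KT04]. We write $\Psi_{k,j}=(I-\gamma G_{k-1}A_{k-1})\cdots(I-\gamma G_jA_j)$.

**Lemma 1.** *There are $\delta_0>0$ and $\varrho<1$ with the following property. Let $\{\theta_k\}$ be any sequence with $\|\theta_k\|\le\delta_0$ for $k\ge k_0$. Then there are matrices $\Delta_k$, not depending on the trajectory, with*

$$\|\Delta_k\|\le1,\qquad\|\Delta_{k+1}\|\le\varrho\|\Delta_k\|+c\big(\|\theta_k\|^2+\|\theta_{k+1}-\theta_k\|\big). \tag{6}$$

*With $C_k=F(\theta_k)+P(\theta_k)\Delta_k$ and $R_k=R(\theta_k)+\Delta_k$, every trajectory satisfies, for $k\ge k_0$,*

$$y_{k+1}=y_k-\gamma C_k\bar y_k-\gamma P(\theta_k)\zeta_k,\qquad z_k=R_k\bar y_k+\zeta_k,\qquad\|\zeta_{k+1}\|\le\varrho\|\zeta_k\|. \tag{7}$$

*Moreover, let $S_k$ be the first $r$ columns of $C_k$, and let $\Phi_{k,j}=(I-\gamma S_{k-1})\cdots(I-\gamma S_j)$. Then for $k\ge j\ge k_0$,*

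$$L\Psi_{k,j}=\Phi_{k,j}L_{k,j},\qquad\|L_{k,j}-L\|\le c\sup_{i\ge j}\|\theta_i\|, \tag{8}$$

*and the matrices $L_{k,j}$ have uniformly bounded right inverses.*

**Proof.** A bar over a matrix appends a zero row. Put $H_k=I-\gamma M(\theta_k)$ and $\Delta_{k_0}=0$, and define $\Delta_{k+1}$ through

$$R_{k+1}=\big(R(\theta_k)+H_k\Delta_k\big)(I-\gamma\bar C_k)^{-1}.$$

If $\|\Delta_k\|\le1$, then $C_k$ and $R(\theta_k)$ are $O(\|\theta_k\|)$, while $\|H_k\|\le\|H\|+O(\delta_0)$. For small $\delta_0$, Eq. (6) follows by induction.

Set $\zeta_k=z_k-R_k\bar y_k$. Substitution in (5) gives the first relation of (7), and

$$\zeta_{k+1}=\big(H_k+\gamma R_{k+1}\bar P(\theta_k)\big)\zeta_k.$$

The last matrix has norm at most $\|H\|+O(\delta_0)\le\varrho$.

The difference of two trajectories started at time $j$ satisfies (7) with $(y,0)$ in place of $\bar y$. For such a difference,

$$y_k=\Phi_{k,j}\Big(y_j-\gamma\sum_{i=j}^{k-1}\Phi_{i+1,j}^{-1}P(\theta_i)\zeta_i\Big).$$

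We have $\|\Phi_{i+1,j}^{-1}\|\le(1+O(\delta_0))^{i+1-j}$ and $\|\zeta_i\|\le\varrho^{i-j}\|\zeta_j\|$. The sum is thus dominated by a geometric series, which proves (8). Finally, $L_{k,j}U=I+O(\delta_0)$. □

Three consequences will be used repeatedly. By (7), $1+\|x_k\|$ is comparable to $\|\bar y_k\|$ along each trajectory. Variation of constants and the bound $\|C_k\|\le c\|\theta_k\|$ give

$$1+\|x_k\|\le Kk\max_{k_0\le j\le k}\|\Phi_{k,j}\|,\qquad\log\|\Phi_{k,j}^{\pm1}\|\le c\sum_{i=j}^{k-1}\|\theta_i\|, \tag{9}$$

where $K$ depends only on a bound for $\|x_{k_0}\|$. Finally, by (4) and (6), with probability 1,

$$C_k=F^{(1)}(\theta_k)+F^{(2)}(\theta_k)+O(k^{-1-\delta}),\qquad R_k=R^{(1)}(\theta_k)+O(k^{-1/2-\delta}), \tag{10}$$

where $R^{(1)}(\theta)=-M(0)^{-1}JGD(\theta)$. Since the last entry of $\bar y_k$ is 1, the geometrically small terms in (7) can be absorbed in these remainders along any given trajectory.

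**Lemma 2.** *Let $\gamma$ be regular. With probability 1, for every increasing sequence of integers $k_j\ge k_0$, almost every $x_1$ satisfies $\|y_{k_j}\|\ge j^{-2}\|\Phi_{k_j,k_0}\|$ for all large $j$.*

**Proof.** The vector $y_k$ is an affine function of $x_1$. By (8), its linear part $\Phi_{k,k_0}L_{k,k_0}\Psi_{k_0,1}$ has norm at least $\|\Phi_{k,k_0}\|/K$. The points $x_1$ that violate the $j$th inequality therefore lie in a slab of width $O(j^{-2})$. Apply the Borel–Cantelli lemma to Lebesgue measure on each ball. □

## 3. Convergence of the iterates

### 3.1. A necessary and sufficient condition

**Proposition 1 (Convergence Criterion).** *Let Assumptions 1 and 2 hold. The following statements are true with probability 1.*

*(a) If the order is at least three, then for every $x_1$ the iterates converge to a solution, and $\|Ax_k-b\|=O(\epsilon_k)$. If $\gamma$ is also regular, every solution is the limit for some $x_1$.*

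*(b) If the order is one or two, every convergent trajectory has its limit in $X_0$.*

*(c) If the order is one or two, and either the noise is full or $E(\theta)U\equiv0$, then no trajectory converges.*

Under (1), every trajectory converges and every solution is a limit. For regular $\gamma$, parts (a) and (b) show that (2) inherits this property if and only if its order is at least three, whatever the covariance of the samples. The case $E(\theta)U\equiv0$ contains the nullspace-consistent iterations of [WB13].

**Proof.** (a) By (10), $\sum_k\|C_k\|<\infty$. Hence (7) shows that $y_k$ converges and $z_k=O(\epsilon_k)$. Also $\Phi_{k,k_0}$ converges to an invertible matrix. For regular $\gamma$, Eq. (8) then shows that the affine map $x_1\mapsto\lim y_k$ is onto.

(b) Let $m$ be the order, suppose that $y_k\to y_\infty$, and let $\|u\|\le1$. Apply Strassen's theorem to $f(t)=tu$. Along a subsequence of $N$, we get $\theta_k=\sqrt2\,\epsilon_N(u+o(1))$ uniformly for $N/2\le k\le N$. By (7) and (10),

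$$y_N-y_{N/2}=-\frac{\gamma N}{2}\big(\sqrt2\,\epsilon_N\big)^m\big(F^{(m)}(u)\bar y_\infty+o(1)\big).$$

Since $N\epsilon_N^m\to\infty$, we must have $F^{(m)}(u)\bar y_\infty=0$. Also $z_k\to0$ by (7), so the limit belongs to $X_0$.

(c) We show that $X_0$ is empty. For full noise, $\Lambda$ depends only on $E$. At $x=x^*+Uy$ we have

$$F^{(m)}(\theta)\bar y=\Lambda^{(m-1)}(E)\,(Ex-e),$$

where $\Lambda^{(m-1)}\not\equiv0$ is the Taylor term of degree $m-1$. Choose $E$ with $\Lambda^{(m-1)}(E)\ne0$, and then $e$ so that the product is nonzero.

If $E(\theta)U\equiv0$, only the last column of $F^{(m)}$ is nonzero. Then $F^{(m)}(\theta)\bar y$ does not depend on $y$ and is not identically zero. □

### 3.2. An extrapolated proximal method

Consider scalings $G(\theta)=A(\theta)'g\big(A(\theta)A(\theta)'\big)$, where $g$ is rational, finite on $[0,\infty)$, and positive on $(0,\infty)$. Then $GA$ is symmetric, so we may take $[U\ V]$ orthogonal and $L=U'$. Let $\Pi$ be the orthogonal projection onto $\mathbf N(A')$. We have

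$$\Lambda(\theta)=LG(\theta)\big[I-A(\theta)VM(\theta)^{-1}JG(\theta)\big],\qquad LG(\theta)=(E(\theta)U)'g(AA')+O(\|\theta\|^2).$$

At $\theta=0$ the bracket vanishes on $\mathbf R(A)$ and is the identity on $\mathbf N(A')$, so it equals $\Pi$. Since $g(AA')\Pi=g(0)\Pi$,

$$F^{(1)}\equiv0,\qquad F^{(2)}(\theta)=g(0)\,\big(\Pi E(\theta)U\big)'D(\theta). \tag{11}$$

The proximal step with quadratic regularization of [WB13], with unit weight matrix, is

$$\mathcal P_k(x)=\mathop{\rm argmin}_v\big\{\|A_kv-b_k\|^2+\beta\|v-x\|^2\big\},\qquad\beta>0.$$

It corresponds to $g(\lambda)=1/(\lambda+\beta)$. Equation (11) suggests modifying it so that $g(0)=0$.

**Proposition 2 (Convergence without Stabilization).** *Let $Ax=b$ be any consistent singular system with $A\ne0$, let $A_k,b_k$ be as in Assumption 2, and fix any $\beta>0$. With probability 1, for every $x_1$ the iteration*

$$x_{k+1}=2\mathcal P_k(x_k)-\mathcal P_k\big(\mathcal P_k(x_k)\big) \tag{12}$$

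*converges to a solution, and $\|Ax_k-b\|=O(\epsilon_k)$. The same holds when $A_k,b_k$ are averages along a finite irreducible Markov chain, with limits $A,b$.*

**Proof.** Write $\mathcal P_k(x)=x-\hat G_k(A_kx-b_k)$. Then (12) is (2) with $\gamma=1$ and $G_k=\hat G_kA_k\hat G_k$, which corresponds to $g(\lambda)=\lambda/(\lambda+\beta)^2$. Assumption 1 holds because $0<\lambda g(\lambda)<1$ for $\lambda>0$. By (11) the order is at least three, so Prop. 1(a) applies.

The proof of that part uses only (4). In the Markov case, (4) holds for $\theta_k=(A_k-A,b_k-b)$, by boundedness of the samples and the law of the iterated logarithm for finite chains. □

High order has a cost in deterministic speed. Suppose that $F(\theta)=O(\|\theta\|^m)$. Then

$$\det\big(G(\theta)A(\theta)\big)=\det M(\theta)\,\det S(\theta)=O(\|\theta\|^{mr}).$$

Since $n-r$ eigenvalues stay away from zero, the spectral radius of $I-\gamma G(\theta)A(\theta)$ is at least $1-c\|\theta\|^m$. For full noise, a method with convergent iterates therefore has contraction factor at least $1-c\varepsilon^3$ on systems at distance $\varepsilon$ from $A$.

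## 4. Iterations of order one

Define

$$\alpha(\theta)=\mu\big(-LGE(\theta)U\big)=\mu\big(-S^{(1)}(\theta)\big),\qquad\alpha^*=\max_{\|\theta\|\le1}\alpha(\theta).$$

The function $\alpha$ is continuous and positively homogeneous. We have $\alpha^*>0$ exactly when some $S^{(1)}(\theta)$ has an eigenvalue off the imaginary axis. For full noise, order one means $LG\ne0$. Some $LGEU$ then has nonzero trace, so $\alpha^*>0$.

### 4.1. A law of the iterated logarithm

**Proposition 3 (Exact Rate of Divergence).** *Let Assumptions 1 and 2 hold. With probability 1, for every $x_1$,*

$$\limsup_{k\to\infty}\frac{\log(1+\|x_k\|)}{\sqrt{k\log\log k}}\le2\gamma\alpha^*.$$

*If $\gamma$ is regular, equality holds for almost every $x_1$.*

The proof rests on a deterministic estimate for slowly varying products.

**Lemma 3.** *Let $\mathcal K$ be a compact set of continuous matrix functions on $[s,t]$. Let $Q_N\in\mathcal K$, $a_N\to\infty$, and $a_N/N\to0$. Suppose that*

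$$-\gamma S_k=\frac{a_N}{N}\big(Q_N(k/N)+o(1)\big)$$

*uniformly for $Ns\le k\le Nt$, and put*

$$\mathcal E_{k,j}=\frac{\log\|\Phi_{k,j}\|}{a_N}-\int_{j/N}^{k/N}\mu(Q_N(u))\,du.$$

*Then the following hold uniformly for $Ns\le j\le k\le Nt$.*

*(a) $\mathcal E_{k,j}\le o(1)$.*

*(b) For each $\varepsilon>0$ there is $\tau=\tau(\varepsilon,\mathcal K)>0$ such that $|\mathcal E_{k,j}|\le\varepsilon(k-j)/N+o(1)$ whenever $k-j\le\tau N$.*

*(c) If $Q_N(u)=\phi(u)Q$ for a fixed matrix $Q$ and a fixed positive continuous function $\phi$, then $\mathcal E_{k,j}=o(1)$.*

**Proof.** Fix a matrix $Q$ and a real number $\lambda$ that is not the real part of an eigenvalue of $Q$. Apply Lyapunov's theorem on the two spectral subspaces separated by $\lambda$. This gives a symmetric $\Omega$ for which $\Omega Q+Q'\Omega-2\lambda\Omega$ is positive definite. With $\omega(y)=y'\Omega y$, it follows that

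$$\omega\big((I+\nu\tilde Q)y\big)\ge(1+2\lambda\nu)\,\omega(y)$$

for all $y$, all $\tilde Q$ near $Q$, and all small $\nu>0$.

Consider a product of such factors, with steps $\nu_i$. If $\lambda>\mu(Q)$, then $-\omega$ is a squared norm, so the product has norm at most a constant times $\prod_i(1+2\lambda\nu_i)^{1/2}$. If $\lambda<\mu(Q)$, then some $y$ has $\omega(y)>0$, and we obtain a lower bound of the same form.

The values of the functions in $\mathcal K$ form a compact set. Cover it by finitely many neighborhoods of the above kind, in each of which both bounds hold with $|\lambda-\mu(Q)|<\varepsilon/2$ and $|\mu(\tilde Q)-\mu(Q)|<\varepsilon/2$. By equicontinuity there is $\tau$ such that one neighborhood serves throughout any interval of length $\tau$. Taking $\nu_i=a_N/N$ and noting that $\sum\nu_i^2=o(a_N)$ proves (b).

Part (a) follows from (b) by submultiplicativity. For (c), use the single matrix $Q$ with $\nu_i=\phi(i/N)a_N/N$, and let $\lambda\to\mu(Q)$. □

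**Proof of Proposition 3.** Put $a_N=\sqrt{2N\log\log N}$. Consider a subsequence along which the paths in Strassen's theorem converge to $f$. By (10), Lemma 3 applies on each interval $[\eta,1]$, $\eta>0$, with $Q_N(t)=-\gamma S^{(1)}(f(t))/t$. By (4) and (9), the factors before time $\eta N$ change the logarithm of the norm of a product by at most $K\sqrt\eta\,a_N$, in either direction.

The Cauchy–Schwarz inequality gives

$$\int_0^1\frac{\|f(t)\|}{t}\,dt\le\int_0^1\|\dot f(t)\|\log\frac1t\,dt\le\sqrt2.$$

Since $\alpha(\theta)\le\alpha^*\|\theta\|$, Lemma 3(a) yields

$$\max_{k_0\le j\le N}\log\|\Phi_{N,j}\|\le\big(\sqrt2\,\gamma\alpha^*+K\sqrt\eta+o(1)\big)a_N.$$

Every subsequence has a further subsequence of this kind. Letting $\eta\to0$ and using (9) proves the upper bound.

For the lower bound, choose $\|u\|\le1$ with $\alpha(u)=\alpha^*$. Take $f(t)=t(1-\log t)u/\sqrt2$, the extremal path of the scalar problem [ZH07]. Along the corresponding subsequence, Lemma 3(c) applies. Letting $\eta\to0$ gives

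$$a_N^{-1}\log\|\Phi_{N,k_0}\|\to\gamma\alpha^*\int_0^1\frac{1-\log t}{\sqrt2}\,dt=\sqrt2\,\gamma\alpha^*.$$

Lemma 2 completes the proof. □

**Example 1 (Average Cost Policy Evaluation with Exploration).** Let $p_{ij}$ be the transition probabilities of a finite irreducible chain with invariant distribution $\pi$, and let the costs $g_i$ have $\pi$-mean zero. Let the feature vectors $\phi_i$ span $\Re^n$, $n\ge2$, and suppose that $\phi_i'u=1$ for some $u$ and all $i$. The projected equation and its usual scaling are

$$A=\sum_{i,j}\pi_ip_{ij}\phi_i(\phi_i-\phi_j)',\qquad b=\sum_i\pi_i\phi_ig_i,\qquad G=\Big(\sum_i\pi_i\phi_i\phi_i'\Big)^{-1}.$$

We have $Au=0$, $u'A=0$, and $u'b=0$. The form $x'Ax=\frac12\sum\pi_ip_{ij}(\phi_i'x-\phi_j'x)^2$ vanishes only on multiples of $u$. Hence Assumption 1 holds for small $\gamma$, with $U=u$ and $LG=u'$.

Sample independent pairs $(i,j)$ with probabilities $\pi_iq_{ij}$, where $q_{ij}>0$ whenever $p_{ij}>0$. Use the unbiased samples $W=\phi_i(\phi_i-(p_{ij}/q_{ij})\phi_j)'$ and $v=\phi_ig_i$, as in [WB13, Example 7]. Then $u'Wu=1-p_{ij}/q_{ij}$, so

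$$(\alpha^*)^2=\sum_{i,j:\,q_{ij}>0}\pi_i\frac{p_{ij}^2}{q_{ij}}-1.$$

Thus every choice $q\ne p$ causes divergence at the rate of Prop. 3, for regular $\gamma$ and almost every $x_1$.

### 4.2. The limit distribution

We now describe typical trajectories. We include a parameter $h$ that moves the true system a distance of order $N^{-1/2}$ from the singular one. The singular case is $h=0$.

**Proposition 4 (Functional Limit Law).** *Let Assumptions 1 and 2 hold. Suppose that the order is one, that $X_0$ is empty, and that the matrices $S^{(1)}(\theta)$ have no common invariant subspace other than $\{0\}$ and $\Re^r$. Fix $x_1$ and $h\in\Re^d$. If $h\ne0$, assume that $G(\cdot)$ is bounded on bounded sets.*

*For each $N$, run (2) with $\theta_k$ replaced by $\theta_k+h/\sqrt N$, and set $x_0=x_1$. Then $N^{-1/2}\log(1+\|x_{Nt}\|)$, $0\le t\le1$, converges in distribution in the Skorokhod space to*

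$$Y(t)=\gamma\max_{0\le s\le t}\int_s^t\alpha\Big(h+\frac{B(u)}u\Big)\,du. \tag{13}$$

*If $\alpha^*>0$, then $\max_{t\le1}Y(t)>0$ with probability 1.*

The three algebraic hypotheses hold whenever the noise is full and $G$ is invertible, since $S^{(1)}(\theta)$ then ranges over all $r\times r$ matrices. Some irreducibility is needed: for two uncoupled subsystems, the limit is the larger of two separate processes of the form (13).

When $\alpha^*>0$, the case $h\ne0$ also has a consequence for nonsingular systems. At distance of order $\varepsilon$ from the singular system, the iterates reach size $e^{\kappa/\varepsilon}$ within $\varepsilon^{-2}$ steps, where $\kappa$ has a limit distribution on $(0,\infty)$.

The difficulty is the lower bound. The iterate must acquire a component along each new leading direction, although that direction depends on the same samples as the iterate. Interchanging $\xi_i$ and $\xi_{i+1}$ changes $\theta_i$ and no other average. Such interchanges let us perturb the iterate while keeping all later matrices fixed.

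We need an anti-concentration lemma. It combines the chain argument for the Littlewood–Offord problem [Erd45] with a count of boxes, in the manner of [GRS99]. For a function on $(\{0,1\}^\ell)^q$, a *mixed difference* is obtained by taking a first difference in one coordinate from each of the $q$ groups, with the other coordinates fixed.

**Lemma 4.** *Fix $q$. If all mixed differences of $f:(\{0,1\}^\ell)^q\to\Re$ are at least 1, then the proportion of points where $|f|<2^{-q}$ tends to zero as $\ell\to\infty$, uniformly in $f$.*

**Proof.** Partition $\{0,1\}^\ell$ into $\binom{\ell}{\lfloor\ell/2\rfloor}\le2^\ell/\sqrt\ell$ chains, using the symmetric chain decomposition. Chains with fewer than $\ell^{1/4}$ elements cover a proportion at most $\ell^{-1/4}$ of the points.

Consider a product of $q$ of the remaining chains, in which $\{|f|<2^{-q}\}$ has density $\kappa$. Choose two independent uniform points in each chain. By $q$ applications of the Cauchy–Schwarz inequality, all $2^q$ corners of the resulting box belong to this set with probability at least $\kappa^{2^q}$.

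If the two points differ in every chain, the alternating sum of $f$ over the corners is, up to sign, a nonempty sum of mixed differences. Its absolute value is then at least 1, so some corner is outside the set. Hence $\kappa^{2^q}\le q\ell^{-1/4}$. □

In the rest of this subsection, $\theta_k$ includes the shift $h/\sqrt N$. Lemma 1 applies for all large $N$ with a single random $k_0$, and $x_{k_0}$ is bounded in $N$. By (6)–(8), for every $\eta>0$ the quantities $\theta_k$, $\Delta_k$, $z_k/\|\bar y_k\|$, and $L_{k,j}-L$ tend to zero uniformly for $k\ge j\ge\eta N$.

**Lemma 5.** *In the setting of Prop. 4, suppose that $S^{(1)}\not\equiv0$. Fix $0<s<t\le1$, and let $j=Ns$ and $k=Nt$. With probability tending to 1,*

$$\|y_k\|\ge N^{-r-1}\,\|\Phi_{k,j}\|\,\|\bar y_j\|.$$

**Proof.** *Step 1: the noise reaches every direction.* For each nonzero $v\in\Re^{r+1}$, some $F^{(1)}(\theta)v$ is nonzero. If the last entry of $v$ is nonzero, this is because $X_0$ is empty. Otherwise it is because the common nullspace of the $S^{(1)}(\theta)$ is a proper invariant subspace, hence $\{0\}$.

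By irreducibility, the vectors $S^{(1)}(\eta_q)\cdots S^{(1)}(\eta_2)F^{(1)}(\eta_1)v$, with $1\le q\le r$, therefore span $\Re^r$. The support of $\xi_2-\xi_1$ contains a basis of $\Re^d$. By multilinearity and compactness, there are $c_0>0$ and small balls $\mathcal O_1,\ldots,\mathcal O_d$ around these basis vectors with the following property. For all unit vectors $w\in\Re^r$ and $v\in\Re^{r+1}$, there are $q\le r$, indices $a_1,\ldots,a_q$, and a sign such that

$$\pm\,w'S^{(1)}(\eta_q)\cdots S^{(1)}(\eta_2)F^{(1)}(\eta_1)v\ge c_0\qquad\text{whenever }\eta_i\in\mathcal O_{a_i},\ i\le q. \tag{14}$$

*Step 2: random interchanges.* Fix $\ell$. Just after time $j$, mark $r$ groups, each of $\ell$ disjoint pairs of consecutive samples. Leave $\ell$ unmarked samples between successive groups. Let $j_1$ be the last marked index, so that $j_1-j$ does not depend on $N$.

Interchange each marked pair independently with probability $1/2$, and record these choices in a binary vector $\sigma$. The new sample sequence has the same law as the old one. Interchanging the pair $(i,i+1)$ adds $(\xi_{i+1}-\xi_i)/i$ to $\theta_i$ and changes no other average. In particular, $x_j$ and $\Psi_{k,j_1}$ do not depend on $\sigma$.

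Condition on the original samples, and use them to compute $\Phi_{k,j_1}$ and $L_{k,j_1}$. Let $w$ be a top right singular vector of $\Phi_{k,j_1}$, and let $v=\bar y_j/\|\bar y_j\|$. By (8),

$$f(\sigma):=w'\Phi_{k,j_1}^{-1}y_k(\sigma)=\text{const}+w'L_{k,j_1}x_{j_1}(\sigma),\qquad\|y_k(\sigma)\|\ge\|\Phi_{k,j_1}\|\,|f(\sigma)|.$$

Choose $q$ and $a_1,\ldots,a_q$ as in (14). By the law of large numbers, with probability tending to 1 as $\ell\to\infty$, uniformly in $N$, every group has at least $\sqrt\ell$ pairs with difference in each of the balls. In group $i\le q$, select $\lfloor\sqrt\ell\rfloor$ pairs whose difference lies in $\mathcal O_{a_i}$. Condition also on the unselected coordinates of $\sigma$.

*Step 3: mixed differences.* In the coordinates $(\bar y,z)$, one step is multiplication by a matrix $T(\theta)$ with $T(0)=\mathrm{diag}(I,H)$. Let $\dot T(\eta)$ be its derivative at $0$ in the direction $\eta$. The block of $\dot T(\eta)$ that maps $\bar y$ to $y$ is $-\gamma F^{(1)}(\eta)$, and its row for the constant coordinate is zero.

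Each factor between times $j$ and $j_1$ depends on at most one coordinate of $\sigma$. A mixed difference replaces $q$ of the factors by their differences, which equal $j^{-1}(\dot T(\eta_i)+o(1))$. The other factors equal $T(0)+o(1)$, and at least $\ell$ of them separate any two replaced factors. The initial vector is $\|\bar y_j\|\big((v,0)+o(1)\big)$, and $L_{k,j_1}=L+o(1)$. Each mixed difference of $f$ in the selected coordinates is therefore

$$\Big(-\frac\gamma j\Big)^q\|\bar y_j\|\Big(w'S^{(1)}(\eta_q)\cdots S^{(1)}(\eta_2)F^{(1)}(\eta_1)v+O(\|H\|^\ell)+o(1)\Big).$$

Here $o(1)$ tends to zero in probability as $N\to\infty$ with $\ell$ fixed, uniformly in $\sigma$. The constant in $O(\|H\|^\ell)$ does not depend on $\ell$.

By (14), for large $\ell$ and with high probability, these differences have a common sign and absolute value at least $cN^{-r}\|\bar y_j\|$. Lemma 4 and (8) now give

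$$\|y_k(\sigma)\|\ge cN^{-r}\,\|L\Psi_{k,j_1}\|\,\|\bar y_j\|,$$

with probability that tends to 1 when first $N\to\infty$ and then $\ell\to\infty$.

Every quantity in this inequality can be computed from the rearranged samples. It therefore holds with the same probability for the original samples. Finally, $\|L\Psi_{k,j_1}\|\ge c\|\Phi_{k,j}\|$ with probability tending to 1, by (8) and because $\Phi_{j_1,j}\to I$. □

**Proof of Proposition 4.** Let $B_N(t)=B(Nt)/\sqrt N$, which is a standard Brownian motion. Define

$$I_N(t)=\gamma\int_0^t\alpha\Big(h+\frac{B_N(u)}u\Big)du,\qquad Y_N(t)=\max_{s\le t}\big(I_N(t)-I_N(s)\big),\qquad\hat Y_N(t)=\frac{\log\|\bar y_{Nt}\|}{\sqrt N}.$$

The integral converges absolutely, since $\mathbf E\|B(u)\|/u=O(u^{-1/2})$. It suffices to show that $\hat Y_N-Y_N\to0$ uniformly, in probability.

Let $Q_N(u)=-\gamma S^{(1)}(h+B_N(u)/u)$. By (3) and Lemma 1, $-\gamma\sqrt N S_k-Q_N(k/N)\to0$ in probability, uniformly for $\eta N\le k\le N$. The law of $Q_N$ on $[\eta,1]$ does not depend on $N$, so $Q_N$ lies in a fixed compact set with probability as close to 1 as we wish. Thus Lemma 3 applies with $a_N=\sqrt N$.

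For the upper bound, note that

$$\mathbf E\Big[N^{-1/2}\sum_{k\le\eta N}\|\theta_k\|\Big]\le2\sqrt{d\eta}+\eta\|h\|. \tag{15}$$

By (9), the early factors are negligible as $\eta\to0$. Lemma 3(a) and (9) then give $\hat Y_N\le Y_N+o(1)$, uniformly and in probability.

For the lower bound, fix $0<s<t\le1$. Divide $[s,t]$ into a fixed number of intervals short enough for Lemma 3(b), and apply Lemma 5 on each. Since $\varepsilon$ in Lemma 3(b) is arbitrary and $\hat Y_N(s)\ge0$, we obtain

$$\hat Y_N(t)\ge I_N(t)-I_N(s)-o(1)$$

in probability. If $S^{(1)}\equiv0$ this inequality is trivial.

The inequality holds simultaneously on any finite grid of pairs $(s,t)$. By (7), one late step changes $\log\|\bar y_k\|$ by $O(\|\theta_k\|)$. Together with (15), this makes $\hat Y_N$ asymptotically equicontinuous in probability. Refining the grid gives the uniform lower bound.

Finally, let $\alpha^*>0$. Then

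$$\liminf_{u\downarrow0}\mathbf P\big(\alpha(uh+B(u))>0\big)\ge\mathbf P\big(\alpha(B(1))>0\big)>0.$$

By Blumenthal's zero–one law, the integrand in (13) is almost surely positive at some $u\in(0,1)$, and hence on an interval. □

### 4.3. Divergence of the residuals

For full noise, the map $\theta\mapsto D(\theta)v$ is onto $\Re^n$ for every $v\ne0$. Also $JG\ne0$, because $M(0)$ is invertible. By compactness, for any basis $u_1,\ldots,u_d$ of $\Re^d$,

$$\max_a\|JGD(u_a)v\|\ge c\|v\|\qquad\text{for all }v\in\Re^{r+1}. \tag{16}$$

**Proposition 5 (Divergence of Residuals).** *Let Assumptions 1 and 2 hold, with full noise and order one.*

*(a) If $\gamma$ is regular, then for almost every $x_1$,*

$$\limsup_{k\to\infty}\frac{\log(1+\|Ax_k-b\|)}{\sqrt{k\log\log k}}=2\gamma\alpha^*>0\qquad w.p.1.$$

*(b) If $G$ is invertible, then for every $x_1$ the residuals are unbounded with probability 1.*

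**Proof.** Fix $x_1$, and condition on $\xi_1,\ldots,\xi_{k-1}$, which determine $x_k$. Suppose that $\|\theta_{k-1}\|\le\delta_1$ and $\|z_k\|\le\delta_1\|\bar y_k\|$, where $\delta_1$ is a small constant. With probability 1 this holds for all large $k$. Changing $\xi_k$ from $\xi$ to $\tilde\xi$, within a fixed bounded set, changes $z_{k+1}$ by

$$-\frac\gamma k\Big(JGD(\tilde\xi-\xi)\bar y_k+O(\delta_1+1/k)\|\bar y_k\|\Big).$$

Take small balls around $d+1$ affinely independent points of the support of $\xi_k$. By (16), two of these balls produce sets of values of $z_{k+1}$ at distance at least $c\|\bar y_k\|/k$ from each other. Throughout one of the two balls, $\|z_{k+1}\|\ge c\|\bar y_k\|/(2k)$. The conditional probability of this inequality is therefore bounded below.

Let $\{\kappa_k\}$ be any deterministic sequence. By the conditional Borel–Cantelli lemma, almost surely, if $\|\bar y_k\|\ge\kappa_k$ infinitely often, then $\|z_{k+1}\|\ge c\kappa_k/k$ infinitely often.

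For (a), use Prop. 3 and take $\kappa_k=\exp(\lambda\sqrt{k\log\log k})$ with $\lambda\uparrow2\gamma\alpha^*$. For (b), Prop. 4 shows that $N^{-1/2}\max_{k\le N}\log\|\bar y_k\|$ converges in distribution to a strictly positive variable. Hence, almost surely, $\|\bar y_k\|\ge\exp(k^{1/3})$ infinitely often, and we take $\kappa_k=\exp(k^{1/3})$. □

## 5. Iterations of order two

Let $Z(u)=e^{-u/2}B(e^u)$, $u\in\Re$, which is a stationary ergodic Ornstein–Uhlenbeck process. Since $\theta_k$ is close to $Z(\log k)/\sqrt k$, the natural limit of (7) at order two is

$$\dot y(u)=-\gamma F^{(2)}(Z(u))\,\bar y(u). \tag{17}$$

Let $\Xi(u,v)$ be the transition matrix of the homogeneous equation $\dot y=-\gamma S^{(2)}(Z)y$. Its top Lyapunov exponent

$$\chi=\lim_{u\to\infty}u^{-1}\log\|\Xi(u,0)\|$$

exists almost surely and is a finite constant. Put $\chi^+=\max\{\chi,0\}$.

**Proposition 6 (Behavior at Order Two).** *Let Assumptions 1 and 2 hold, with order two. The following statements are true with probability 1.*

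*(a) For every $x_1$,*

$$1+\|x_k\|\le k^{\chi^++o(1)},\qquad\|Ax_k-b\|\le k^{\chi^+-1/2+o(1)}.$$

*(b) If $\gamma$ is regular, then $1+\|x_k\|=k^{\chi^++o(1)}$ for almost every $x_1$. If the noise is also full, then for these $x_1$,*

$$\limsup_{k\to\infty}\frac{\log\|Ax_k-b\|}{\log k}=\chi^+-\frac12.$$

*(c) If $\chi<0$, then (17) has a stationary solution $\hat y$, and $x_k-x^*-U\hat y(\log k)\to0$ for every $x_1$.*

*In case (c), $x_k$ converges in distribution to a random solution whose law does not depend on $x_1$.*

We use a perturbation theorem of Ruelle [Rue79, Theorem 4.1]. Let $T_j$ be matrices with $\log^+\|T_j\|=o(j)$ and products $T^{(j)}=T_j\cdots T_1$. Suppose that $(T^{(j)\prime}T^{(j)})^{1/(2j)}$ has a nonsingular limit. Given $\delta>0$, if $\sup_je^{\delta j}\|\tilde T_j-T_j\|$ is small enough, then the corresponding limit for $\{\tilde T_j\}$ exists and has the same eigenvalues. For the unit-time transition matrices below, the hypothesis holds almost surely by Oseledets' theorem.

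**Proof.** By (3), (10), and the change of variable $t=e^u$,

$$C_k=\int_{\log k}^{\log(k+1)}F^{(2)}(Z(u))\,du+O(k^{-1-\delta}).$$

Thus one step of (7), and the flow of (17) over $[\log k,\log(k+1)]$, are given by matrices that differ by $O(k^{-1-\delta})$. Both matrices equal $I+O(\epsilon_k^2)$.

Let $k_j=\lceil e^j\rceil$. Partial products between $k_j$ and $k_{j+1}$, and their inverses, have norm at most $j^{O(1)}$. Telescoping gives

$$\Phi_{k_{j+1},k_j}=\Xi(j+1,j)+O(e^{-\delta j}),\qquad\bar y_{k_{j+1}}=\big(\tilde\Xi(j+1,j)+O(e^{-\delta j})\big)\bar y_{k_j}, \tag{18}$$

where $\tilde\Xi$ is the transition matrix of (17) acting on $\bar y$.

Apply the ergodic theorem to $\log\|\Xi\|$ over blocks of a large fixed length. This shows that, for each $\varepsilon>0$,

$$\|\Xi(u,v)\|\le Ke^{\chi(u-v)+\varepsilon u},\qquad0\le v\le u. \tag{19}$$

The matrix $\tilde\Xi$ is block triangular, with diagonal blocks $\Xi$ and 1. By (19) and variation of constants, its top exponent is $\chi^+$.

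Now apply Ruelle's theorem to (18), after decreasing $\delta$ and replacing finitely many perturbed factors by unperturbed ones. We get

$$\lim_j\,j^{-1}\log\|\Phi_{k_j,k_0}\|=\chi,\qquad\limsup_j\,j^{-1}\log\|\bar y_{k_j}\|\le\chi^+.$$

Interpolating between the times $k_j$, and using $\|z_k\|=O(\epsilon_k)\|\bar y_k\|$, proves (a). Lemma 2 and the bound $\|\bar y_k\|\ge1$ give the first claim of (b).

For the second claim, (3) and (10) give

$$\sqrt k\,z_k=\big(R^{(1)}(Z(\log k))+o(1)\big)\bar y_k.$$

Fix a small $\tau>0$. With positive probability, during $[j,j+\tau]$ the process $Z$ stays in the ball of radius 2 and passes within $\tau$ of each coordinate unit vector. By ergodicity this happens for infinitely many $j$. During such an interval, $\bar y_k$ changes by a relative amount $O(\tau)$. Equation (16) then gives $\limsup_k\sqrt k\|z_k\|/\|\bar y_k\|>0$, which proves (b).

For (c), let $s^{(2)}$ be the last column of $F^{(2)}$, and set

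$$\hat y(u)=-\gamma\int_{-\infty}^u\Xi(u,v)\,s^{(2)}(Z(v))\,dv.$$

The integral converges, because $t^{-1}\log\|\Xi(0,-t)\|\to\chi<0$ by the subadditive ergodic theorem. It defines a stationary solution of (17).

By (18) and part (a), the difference $y_{k_j}-\hat y(j)$ obeys the homogeneous recursion with exponentially small additive errors. By (19) it tends to zero exponentially in $j$. The same telescoping estimate covers intermediate times, and $z_k\to0$ by (a). □

**Example 2 (Quadratic Regularization).** For the iteration $x_{k+1}=\mathcal P_k(x_k)$, Eq. (11) gives $S^{(2)}=\beta^{-1}E_0'E_0$, where $E_0(\theta)=\Pi E(\theta)U$. Let the noise be full, so that the order is two.

Solutions of the homogeneous equation have nonincreasing norm. One whose norm is constant on $[0,1]$ is a constant vector $y$ with $E_0(Z(u))y=0$ on that interval. The values of $Z$ almost surely span $\Re^d$, so $y=0$. Hence $\|\Xi(1,0)\|<1$ almost surely, and $\chi\le\mathbf E\log\|\Xi(1,0)\|<0$.

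The iterates therefore converge in distribution, although by Prop. 1(c) they diverge almost surely. This accounts for the behavior observed numerically in [WB13, Example 15].

## 6. Concluding remarks

Table 1 summarizes the classification for full noise. It shows that divergence is the generic behavior of the classical methods, and that a constant-stepsize method can avoid it by raising its order.

**Table 1.** *Almost sure behavior for full noise, a regular stepsize, and almost every initial iterate.*

| Order | Iterates | Residuals | Methods | References |
|---|---|---|---|---|
| One | $\limsup\frac{\log\lVert x_k\rVert}{\sqrt{k\log\log k}}=2\gamma\alpha^*>0$ | Same law | All with invertible $G$ | Props. 3–5 |
| Two | Divergent, with $1+\lVert x_k\rVert=k^{\chi^++o(1)}$ | Upper growth exponent $\chi^+-\frac12$ | Quadratic regularization | Props. 1, 6 |
| At least three | Convergent to a solution | $O\big(\sqrt{\log\log k/k}\big)$ | Iteration (12) | Props. 1, 2 |

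Some cases remain open. We do not decide whether the residuals converge when $\chi=1/2$. For degenerate noise, we do not determine in general whether all trajectories converge to a nonempty $X_0$, or how fast they grow at order one when $\alpha^*=0$. Finally, our divergence results assume independent samples.
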